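\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=0.95in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Testing mutual independence in high dimension against all alternatives of bounded latent order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao, Zhang and Shao asked whether a high dimensional test of mutual independence can have power against every kind of dependence, joint as well as pairwise. We give a positive answer for random vectors with continuous marginals that are generated by independent latent factors, each of which affects at most $k$ of the $p$ components. The number of factors, their laws and the way in which a component depends on them are unrestricted. We construct one distribution free rank test which, for every fixed $k$ and $\varepsilon>0$, needs only $n=O(\log p)$ observations to detect each such law whose copula is at normalized Wasserstein distance at least $\varepsilon$ from independence. The order $\log p$ is optimal for $k\ge2$ and small $\varepsilon$. The alternatives covered include laws under which any half of the components are mutually independent. For $k=2$ and $p$ polynomial in $n$, the minimax separation is $(\log n)^{-1+o(1)}$. The main step is a sparsification theorem: every such vector is close to one in which each component depends on boundedly many factors. In contrast, a known dependency graph of bounded degree can leave the problem exponentially hard. The test uses an exhaustive search, so the results concern sample size and not computing time.
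\end{abstract}

\section{Introduction}

Many multivariate procedures treat the components of an observation as mutually independent. This assumption restricts the whole joint distribution, and it can fail although every pair, or every small group, of components is independent. This paper studies when such failures can be detected from a sample whose size $n$ is far smaller than the dimension $p$.

Let $W_1,\dots,W_n$ be independent copies of $W=(W^{(1)},\dots,W^{(p)})$, which has continuous marginals. We test
\[
H_0:\ W^{(1)},\dots,W^{(p)}\text{ are mutually independent}
\qquad\text{versus}\qquad H_1:\ H_0\text{ is false}.
\]
Most high dimensional tests aggregate a bivariate measure over all pairs. \cite{schott} used Pearson correlation, \cite{hcl} and \cite{ld} used rank correlations, and \cite{yzs} used distance covariance, which responds to any dependence within a pair. Later contributions include \cite{dhs} and \cite{zwf}. \cite{yzs} regarded pairwise dependence as a main effect and joint dependence as an interaction. They left open whether a high dimensional test can have power against all of these forms of dependence.

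Measures of joint dependence are available for fixed $p$ [\cite{pfister}, \cite{cz}, \cite{bks}]. \cite{bp} allowed $p$ to grow and treated interactions up to a fixed order. For unrestricted alternatives separated in total variation, the sample size must be exponential in $p$ [\cite{dk}], so some structure is needed. Polynomial sample sizes suffice for Ising models [\cite{ddk}]. For fully observed binary Bayesian networks of bounded in-degree, \cite{bcy} showed that the optimal sample size in total variation is nearly linear in $p$. In both models, dependence is always visible in marginals of bounded dimension.

We restrict the reach of the causes of dependence and leave the order of the observed interactions free. We say that $W$ has \emph{latent order at most $k$} if
\begin{equation}\label{model}
W^{(l)}=f_l(\xi_e:\ l\in\sigma_e),\qquad l=1,\dots,p,
\end{equation}
where the \emph{factors} $\xi_e$ are independent, the $f_l$ are measurable, and each \emph{scope} $\sigma_e\subset\{1,\dots,p\}$ has at most $k$ elements. Nothing else is assumed. Even for $k=2$, every pair may share a factor, and each component may be an arbitrary function of $p$ factors. Such vectors are called read-$k$ families in computer science [\cite{glss}], and they arise in the inference of common causes [\cite{sa}]. \cite{rgw} and \cite{uzas} bounded the number of \emph{values} that each factor needs when the components are discrete. Those bounds leave the number of \emph{factors} unchanged, so the table describing a single $f_l$ may still have exponentially many entries.

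The test statistic has the form
\[
T_n=\max_{Q\in\cQ}\ \frac1n\sum_{i=1}^n\varphi_Q(\hat U_i),
\]
where $\hat U_i$ is the vector of normalized ranks of $W_i$, $\cQ$ is a finite set of sparse factor models, and $\varphi_Q$ is a Lipschitz function that best separates $Q$ from independence.

The contributions are as follows. (1) Every law of latent order at most $k$ on $[0,1]^p$ is close, in normalized Wasserstein distance, to one in which each component depends on a number of factors that is bounded independently of $p$. (2) For fixed $k$ and a fixed separation in that distance, $T_n$ has power against all alternatives of the form (\ref{model}) once $n\ge C\log p$. It does not require knowledge of $k$. (3) For fixed $k\ge2$, uniform consistency at every fixed separation is possible if and only if $\log p=o(n)$. For $k=2$ and $p$ polynomial in $n$, we determine the minimax separation up to powers of $\log\log n$. (4) If $k$ is fixed and $\log p=o(n)$, the entire copula can be estimated consistently. When $k$ is known, this gives tests of banded dependence for all bandwidths at once. (5) The class contains strongly dependent laws that no marginal of dimension $p/2$ reveals. It cannot be replaced by the class of laws with a dependency graph of bounded degree.

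These are existence results. The set $\cQ$ has exponential size, and the constants for $k\ge3$ are very large. The separation is an average over components, so it describes dependence that involves a positive fraction of them. For weak pairwise dependence, the tests cited above remain the natural choice.

Section \ref{sec:pre} states the sparsification theorem. Section \ref{sec:test} presents the test and its optimality. Section \ref{sec:band} treats banded dependence, and Section \ref{sec:joint} gives the two examples in (5). Section \ref{sec:con} concludes. All proofs are in the supplementary material at the end. Throughout, $p\ge2$, $[p]=\{1,\dots,p\}$, and limits are taken as $\min(n,p)\to\infty$. The letters $c,C$ denote positive constants that may change between occurrences.

\section{Preliminary: Latent Order and Sparsification}\label{sec:pre}

The factors in (\ref{model}) take values in standard Borel spaces. Factors with equal scopes can be merged, so we may assume that there are finitely many. Latent order one is $H_0$, and every law has latent order at most $p$. A nonlinear moving average $W^{(l)}=f_l(\xi_l,\dots,\xi_{l+h-1})$ has latent order at most $h$, in any ordering of its components. The pairwise independent triples in the simulations of \cite{yzs} have latent order two.

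For laws $P,Q$ on $[0,1]^p$, define
\[
d(P,Q)=\inf\Big\{\frac1p\sum_{l=1}^p\E|U^{(l)}-V^{(l)}|:\ U\sim P,\ V\sim Q\Big\}.
\]
By Kantorovich duality, $d(P,Q)=\max_\varphi(P\varphi-Q\varphi)$, where $P\varphi=\int\varphi\,dP$ and $\varphi$ ranges over the functions with $|\varphi(u)-\varphi(v)|\le|u-v|_1/p$. We call these functions \emph{Lipschitz}.

Let $U$ be obtained from $W$ by applying the marginal distribution functions. Its law $P$ is the copula of $W$, and it has the same latent order as $W$. Write $\cC_k$ for the set of copulas of latent order at most $k$, and $\Pi$ for the uniform law on $[0,1]^p$. We measure dependence by
\[
\cD(P)=d(P,\Pi),
\]
which vanishes exactly under $H_0$. It is the largest error that assuming independence can cause in the mean of a Lipschitz function of $U$. See \cite{cl} for dependence measures of this type.

\begin{thm}\label{thm:sparse}
For every $k\ge1$ and $\varepsilon>0$ there is an integer $N=N(k,\varepsilon)$ with the following property. Let $P$ be a law on $[0,1]^p$ of latent order at most $k$, with $p$ arbitrary, and let $M\ge N$ be an integer. Then $d(P,Q)\le\varepsilon$ for a law $Q$ of the form (\ref{model}) in which
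\begin{itemize}
\item[(i)] there are at most $Np$ factors, each uniform on $[M]$ and with a scope of size at most $k$;
\item[(ii)] each component depends on at most $N$ factors and takes values in $\{1/M,2/M,\dots,1\}$.
\end{itemize}
\end{thm}

The theorem cannot be proved by discarding factors that have little effect on each $f_l$. If $f_l$ is a parity, every argument has full effect. We instead erase a small random fraction of the components and consider predicting a group $A$ of components from the survivors. Only boundedly many survivors matter individually for this prediction. Also, for most groups, the whole vector carries only bounded information about the factors that reach $A$. These two facts allow us to give $A$ its own independent copies of the factors whose scopes contain $A$ and avoid the important survivors.

Random erasure has been used to control conditional dependence by \cite{montanari}, and we use an energy increment as in \cite{tao}. For linear maps over a finite field there is a related phenomenon: codes with very many short parity checks have small rate, under nondegeneracy conditions [\cite{kt}, \cite{dinur}].

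Let $\cQ_M$ be the set of laws of the vectors
\[
\big(g_l(\zeta_{e(l,1)},\dots,\zeta_{e(l,M)})\big)_{l\in[p]},
\]
where $\zeta_1,\dots,\zeta_{Mp}$ are independent and uniform on $[M]$, the indices $e(l,j)\in[Mp]$ are arbitrary, and $g_l:[M]^M\to\{1/M,\dots,1\}$. Counting indices and tables gives
\[
\log|\cQ_M|\le pH_M,\qquad H_M=M\log(Mp)+M^M\log M .
\]
Theorem \ref{thm:sparse} provides numbers $\delta_k(M)$, free of $p$ and tending to zero as $M\to\infty$, such that each $P\in\cC_k$ is within $\delta_k(M)$ of a member of $\cQ_M$ in which every $\zeta_e$ affects at most $k$ components.

The proof gives an iterated exponential bound on $N(k,\varepsilon)$. For pairwise factors, the Hoeffding decomposition gives a much better approximation.

\begin{proposition}\label{prop:two}
For $0<\varepsilon<1/2$ there is a set $\cQ$ of laws on $[0,1]^p$ such that $d(P,\cQ)\le\varepsilon$ for all $P\in\cC_2$ and
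\[
\log|\cQ|\le p\Big[C\varepsilon^{-7}\log p+\exp\{C\varepsilon^{-1}\log^2(1/\varepsilon)\}\Big],
\]
where $C$ is an absolute constant.
\end{proposition}

\section{The Test}\label{sec:test}

Let $n\hat U_i^{(l)}$ be the rank of $W_i^{(l)}$ among $W_1^{(l)},\dots,W_n^{(l)}$. Given a finite set $\cQ$ of laws on $[0,1]^p$, choose for each $Q\in\cQ$ a Lipschitz function $\varphi_Q$ with $\Pi\varphi_Q=0$ and $Q\varphi_Q=d(Q,\Pi)$. Define $T_n$ as in the introduction, and put
\[
s_n=\sqrt{\frac{\log|\cQ|}{np}}+n^{-1/4}.
\]
The default choice is $\cQ=\cQ_{M_n}$, where $M_n$ is the largest $M$ with $M^2H_M\le n$, and $M_n=1$ if there is none. It depends only on $n$ and $p$.

\subsection{Analysis under the null}

Under $H_0$ the $p$ rank vectors are independent uniform permutations. The $1-\alpha$ quantile $t_{n,\alpha}$ of $T_n$ is therefore free of the marginals, and the test
\[
\phi_{n,\alpha}=\mathbf 1\{T_n>t_{n,\alpha}\}
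\]
has level $\alpha$ for all $n$ and $p$.

\begin{proposition}\label{prop:null}
If $n\ge(2/\alpha)^4$, then $t_{n,\alpha}\le3s_n$.
\end{proposition}

\subsection{Analysis under the alternatives}

The next bound holds for every copula.

\begin{proposition}\label{prop:alt}
If $n\ge(2/\alpha)^4$ and $\cD(P)>2d(P,\cQ)+6s_n$, then $\E_P\phi_{n,\alpha}\ge1-2n^{-1/4}$.
\end{proposition}

Together with Theorem \ref{thm:sparse}, it gives the main statistical result.

\begin{thm}\label{thm:power}
For every $k\ge2$, $\varepsilon>0$ and $\alpha,\beta\in(0,1)$ there is a constant $C=C(k,\varepsilon,\alpha,\beta)$ such that, whenever $n\ge C\log p$, the default test satisfies
\[
\inf\{\E_P\phi_{n,\alpha}:\ P\in\cC_k,\ \cD(P)\ge\varepsilon\}\ge1-\beta .
\]
In particular, if $\log p=o(n)$, the infimum tends to one for every fixed $k$ and $\varepsilon$.
\end{thm}

\begin{remark}
One may add a factor with $L$ values that affects all components. The law is then a mixture of $L$ laws of latent order at most $k$. Approximate each of them using separate variables $\zeta_e$, and let one more variable select among them. This puts the mixture within $\varepsilon+L/M$ of $\cQ_M$ when $M>LN(k,\varepsilon)$. Hence Theorem \ref{thm:power} holds for these mixtures with the same test, with $C$ also depending on $L$.
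\end{remark}

\subsection{Rate optimality}

We say that $\cC_k$ is \emph{undetectable at separation} $\varepsilon_n$ if every sequence of level $\alpha$ tests $\psi_n$, based on ranks or not, satisfies
\[
\limsup\ \inf\{\E_P\psi_n:\ P\in\cC_k,\ \cD(P)\ge\varepsilon_n\}\le\alpha .
\]
Here the data are drawn from $P$ itself, so the lower bounds hold even for known marginals.

\begin{thm}\label{thm:log}
If $\log p\ge an$ for some fixed $a>0$, then $\cC_2$ is undetectable at the fixed separation $\min(1/6,a/2)^{1/2}/80$. Consequently, for fixed $k\ge2$, there is a sequence of level $\alpha$ tests that is uniformly consistent over $\{P\in\cC_k:\cD(P)\ge\varepsilon\}$ for every $\varepsilon>0$ if and only if $\log p=o(n)$.
\end{thm}

For pairwise factors we can also say how fast the separation may shrink.

\begin{thm}\label{thm:rate}
(a) Suppose $\log p\le\sqrt n$. There are an absolute constant $C$ and a choice of $\cQ$ for which the power of $\phi_{n,\alpha}$ tends to one uniformly over the $P\in\cC_2$ with
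\[
\cD(P)\ge C\frac{(\log\log n)^2}{\log n}.
\]
(b) Suppose $\log p=O(\log n)$ and $\log n=o(p)$. For some $c>0$, the class $\cC_2$ is undetectable at separation
\[
\frac{c}{\log n\,\sqrt{\log\log n}} .
\]
\end{thm}

Under the conditions of (b), the minimax separation over $\cC_2$ is thus $(\log n)^{-1+o(1)}$. Polynomially small separations, which are attainable against Gaussian equicorrelation [\cite{yzs}], cannot be attained uniformly over $\cC_k$ for any $k\ge2$ in this regime.

\section{Testing for a Banded Structure}\label{sec:band}

Let $\mathcal B_h$ be the set of copulas under which two groups of components are independent whenever their index sets are at distance at least $h$. Consider $H_{0,h}:P\in\mathcal B_h$. This null hypothesis leaves the dependence inside the band unspecified, so we test it by estimating $P$.

Let $M=M_n$. For each pair $Q,Q'\in\cQ_M$ choose a Lipschitz function attaining $d(Q,Q')$, and let $\Phi$ be the set of these functions. Following the minimum distance method of \cite{yatracos}, let $\hat P$ minimize
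\[
\Gamma(Q)=\max_{\varphi\in\Phi}\Big|Q\varphi-\frac1n\sum_{i=1}^n\varphi(\hat U_i)\Big|
\]
over $\cQ_M$. Put $r_n=3\delta_k(M)+4n^{-1/2}+4kM^{-1/2}$, and reject $H_{0,h}$ when $d(\hat P,\mathcal B_h)>\sqrt{r_n}$.

\begin{thm}\label{thm:band}
For every $P\in\cC_k$ we have $\E_Pd(\hat P,P)\le r_n$. With probability at least $1-\sqrt{r_n}$, simultaneously for all $h\in[p]$, the hypothesis $H_{0,h}$ is retained if it is true and rejected if $d(P,\mathcal B_h)>2\sqrt{r_n}$. If $k$ is fixed and $\log p=o(n)$, then $r_n\to0$.
\end{thm}

The bandwidth is unrestricted, but the threshold depends on $k$. The proof uses no property of $\mathcal B_h$. It therefore applies equally to the pairwise version of the banded hypothesis in \cite{yzs}.

\section{Joint Dependence Beyond Marginals}\label{sec:joint}

One might try to obtain Theorem \ref{thm:power} by scanning marginals of moderate dimension. One might also try to replace (\ref{model}) by a condition on the observed variables alone. The usual condition is a \emph{dependency graph}: two disjoint groups of components are independent whenever no edge joins them. The next result rules out both approaches.

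\begin{thm}\label{thm:joint}
There are absolute constants $k_0$ and $\varepsilon_0>0$ such that the following hold for all large $p$.

(a) Some $P\in\cC_{k_0}$ has $\cD(P)\ge\varepsilon_0$, although any $\lfloor p/2\rfloor$ components are mutually independent under $P$.

(b) There is a graph on $[p]$ of maximum degree at most $k_0$ such that every level $\alpha$ test has power at most $\alpha+n^22^{-8p}$ against some copula $P$ that has this dependency graph and satisfies $\cD(P)\ge\varepsilon_0$.
\end{thm}

In (a), every population measure of dependence among at most $p/2$ components takes its null value, yet $T_n$ detects $P$ from $O(\log p)$ observations. The example uses the classical relation between limited independence and the sparse codes of \cite{gallager}. In (b), each component has boundedly many neighbours and they are known, yet exponentially many observations are required. By comparison, a member of $\cC_2$ may have no independent pair at all.

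\section{Conclusion}\label{sec:con}

When each latent cause reaches a bounded number of components, a logarithmic sample size suffices to detect any dependence of fixed size in the distance $d$, whatever its order of interaction. The reason is that such laws have, up to a small error, descriptions of length $O(p\log p)$.

Three questions remain. We have not determined the minimax separation for $k\ge3$, and we do not know whether $N(k,\varepsilon)$ is polynomial in $1/\varepsilon$. We have not determined how fast $k$ may grow with $n$. Finally, it would be useful to identify large subclasses of $\cC_k$ on which the exhaustive search can be avoided.

\bigskip
\begin{center}SUPPLEMENTARY MATERIAL\end{center}
\appendix

\section{Proofs for Section \ref{sec:pre}}

\subsection{Erasures and information}

In this section $X=(X_1,\dots,X_p)$ has the form (\ref{model}), with scopes of size at most $k$, and each component takes at most $q$ values. We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the $L^2$ norm of a random vector, and $I$ for mutual information. For $A\subset[p]$, let $\Xi_A$ be the collection of factors whose scopes meet $A$.

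Let $w(X,X')$ be the least expected number of unequal coordinates over all couplings of $X$ and $X'$. Fix $0<\gamma\le1/2$. Draw $t$ uniformly from $[\gamma,2\gamma]$, and let $S\subset[p]$ contain each index independently with probability $1-t$. The set $S$ is independent of all factors. The \emph{erased version} of $X$ has the symbol $*$ outside $S$. Let $\omega(X,X')$ be the distance $w$ between the erased versions. Then $\omega$ satisfies the triangle inequality, and
\begin{equation}\label{eq:omega}
\omega\le w\le\omega+4\gamma p .
\end{equation}

Suppose that $X$ and $X'$ agree outside $A$. Let $\chi,\chi'\in\mathbb R^{q^{|A|}}$ be the indicator vectors of the values of $X_A,X'_A$, and let $Z=(S,X_{S\setminus A})$. Couple $X_A$ and $X_A'$ maximally given $Z$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:local}
\omega(X,X')\le|A|\,q^{|A|/2}\,\|\E[\chi-\chi'\mid Z]\| .
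\end{equation}

We use three operations, none of which increases the size of a scope.

\emph{Deleting} a component replaces it by a constant and removes its index from all scopes. Factors with empty scope are discarded. The cost in $w$ is at most one.

\emph{Splitting} a factor $e$ along $A\subsetneq\sigma_e$ replaces it by two independent copies. The components in $A$ use one, and those in $\sigma_e\setminus A$ use the other.

\emph{Sampling} a factor replaces it by $z_\zeta$, where $\zeta$ is uniform on $[M]$ and $z_1,\dots,z_M$ are fixed. The points can be chosen so that the cost in $w$ is at most $kq^{k/2}M^{-1/2}$. Indeed, draw them independently from the law of $\xi_e$. Given the other factors, the new law of $X_{\sigma_e}$ is an empirical version of the old one, which has at most $q^k$ atoms. Their expected total variation distance is at most $(q^k/M)^{1/2}$, and Fubini's theorem gives suitable points. This is the argument of \cite{newman}; see also \cite{uzas}.

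The first lemma is a form of Shearer's inequality.

\begin{lemma}\label{lem:info}
If $A_1,\dots,A_s$ are disjoint, then $\sum_iI(\Xi_{A_i};X)\le kp\log q$.
\end{lemma}

\begin{proof}
Order the factors and put $I_e=I(\xi_e;X\mid\xi_{e'},e'<e)$. Then $\sum_eI_e\le p\log q$. By independence, conditioning on fewer earlier factors can only decrease this information. The chain rule therefore gives $I(\Xi_A;X)\le\sum_{e:\sigma_e\cap A\ne\emptyset}I_e$. Each scope meets at most $k$ of the sets $A_i$.
\end{proof}

The next bound does not depend on the number $m$ of terms.

\begin{lemma}\label{lem:mart}
For all $K,\tau>0$ there is $\eta>0$ with the following property. Let $\Xi=(\xi_0,\dots,\xi_m)$ have independent entries, and let $Z$ be finitely valued with $I(\Xi;Z)\le K$. Let $\chi$ be a vector valued function of $\Xi$ with $|\chi|\le1$. Put $\cG_e=\sigma(\xi_0,\dots,\xi_e)$ and $D_e=\E[\chi\mid\cG_e]-\E[\chi\mid\cG_{e-1}]$. If $v_1,\dots,v_m$ are functions of $Z$ with $|v_e|\le4$ and $\|v_e\|^2\le\eta$, then
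\[
\Big|\sum_{e=1}^m\E\langle v_e,D_e\rangle\Big|\le\tau .
\]
\end{lemma}

\begin{proof}
Let $\mu_e$ be the law of $\xi_e$, and let $\rho_e$ be the $\mu_e$-density of its conditional law given $(Z,\cG_{e-1})$. Put $h_e^2=\int(\sqrt{\rho_e}-1)^2d\mu_e$. Since $h_e^2\le\int\rho_e\log\rho_e\,d\mu_e$, the chain rule gives $\sum_e\E h_e^2\le K$. Define
\[
a_e^2=\E[|D_e|^2\mid Z,\cG_{e-1}],\qquad b_e^2=\E[|D_e|^2\mid\cG_{e-1}],\qquad y_e=|D_e|^2+b_e^2 .
\]
Because $\int D_e\,d\mu_e=0$,
\[
\big|\E[D_e\mid Z,\cG_{e-1}]\big|=\Big|\int D_e(\sqrt{\rho_e}-1)(\sqrt{\rho_e}+1)\,d\mu_e\Big|\le h_e(a_e+b_e).
\]
Also $\E|v_e|^2a_e^2=\E|v_e|^2|D_e|^2$. The Cauchy--Schwarz inequality now yields
\[
\Big|\sum_e\E\langle v_e,D_e\rangle\Big|\le(2K\,\E V)^{1/2},\qquad V=\sum_e|v_e|^2y_e .
\]

It remains to make $\E V$ small. We have $y_e\le5$, $\sum_e\E y_e\le2$ and $\E[\sum_{j>e}y_j\mid\cG_e]\le2$. Hence
\[
\E\Big(\sum_ey_e\Big)^2=\sum_e\E\,y_e\Big(y_e+2\sum_{j>e}y_j\Big)\le18,
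\]
so $\E V^2\le16^2\cdot18$. Each $v_e$ is a function of $Z$, and each $y_e$ is a function of $\Xi$. Under the product of the laws of $\Xi$ and $Z$, the mean of $V$ is thus at most $2\eta$, and $\{V>\sqrt\eta\}$ has probability at most $2\sqrt\eta$. By data processing, for $\eta<1/4$ its probability under the joint law is at most
\[
\pi_\eta=\frac{K+\log2}{\log\{1/(2\sqrt\eta)\}} .
\]
Therefore $\E V\le\sqrt\eta+16(18\pi_\eta)^{1/2}$, which tends to zero with $\eta$.
\end{proof}

\begin{lemma}\label{lem:split}
For all $k,q,\gamma,K$ and $\theta>0$ there is a finite $b$ with the following property. Let $1\le|A|<k$ and $I(\Xi_A;X)\le K$. Let $\cE$ be any set of factors whose scopes strictly contain $A$. Then there is $J\subset[p]\setminus A$ with $|J|\le b$ such that splitting along $A$ all the factors in $\cE$ whose scopes miss $J$ costs at most $\theta$ in $\omega$.
\end{lemma}

\begin{proof}
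Choose $\tau>0$ with $kq^{k/2}\sqrt{2\tau}\le\theta$, and take $\eta$ from Lemma \ref{lem:mart}. Let $\chi$ and $Z$ be as in (\ref{eq:local}). Note that $I(\Xi_A;Z)\le K$. We construct sets $\emptyset=J_0\subset J_1\subset\cdots$. Given $J_i$, put
\[
\cE_i=\{e\in\cE:\sigma_e\cap J_i=\emptyset\},\qquad
\chi_i=\E[\chi\mid\xi_e,\ e\notin\cE_i],\qquad
u_i=\E[\chi-\chi_i\mid Z].
\]
If $A$ receives fresh copies of the factors in $\cE_i$, its new indicator vector $\chi'$ satisfies $\E[\chi'\mid Z]=\E[\chi_i\mid Z]$. By (\ref{eq:local}), this split costs at most $kq^{k/2}\|u_i\|$.

\emph{Construction of $J_{i+1}$.} For $R\subset[p]$ let $m(R)=\|\E[\chi-\chi_i\mid X_{R\setminus A}]\|^2$. This function is increasing and takes values in $[0,1]$. Put $\iota_j=\E\{m(S)-m(S\setminus\{j\})\}$, which is zero for $j\in A$. Differentiating in the erasure rate gives
\[
-\frac{d}{dt}\E[m(S)\mid t]=\sum_j\E[m(S\cup\{j\})-m(S\setminus\{j\})\mid t].
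\]
Averaging over $t\in[\gamma,2\gamma]$ shows that $\sum_j\iota_j\le1/\gamma$. Let
\[
J_{i+1}=J_i\cup\{j:\iota_j>\eta\gamma^k/k\}.
\]
At most $k/(\eta\gamma^{k+1})$ indices are added.

\emph{Application of Lemma \ref{lem:mart}.} For $e\in\cE_{i+1}$ put
\[
v_e=u_i-\E[\chi-\chi_i\mid S,X_{S\setminus\sigma_e}].
\]
Since $A\subset\sigma_e$, this is a function of $Z$. It satisfies $|v_e|\le4$ and $\|v_e\|^2=\E\{m(S)-m(S\setminus\sigma_e)\}$. Remove the indices of $\sigma_e$ from $S$ one at a time. For $B\subset\sigma_e$, and given $t$, the set $S\setminus B$ has the law of $S$ conditioned on $S\cap B=\emptyset$, an event of probability at least $\gamma^k$. So the step that removes $j$ contributes at most $\gamma^{-k}\iota_j$. As $\sigma_e$ misses $J_{i+1}$, we get $\|v_e\|^2\le\eta$.

Let $\xi_0$ collect the factors of $\Xi_A$ outside $\cE_{i+1}$, and list those in $\cE_{i+1}$ as $\xi_1,\xi_2,\dots$. In the notation of Lemma \ref{lem:mart}, $\chi-\chi_{i+1}=\sum_eD_e$. The vector $u_i-v_e$ does not depend on $\xi_e$, so it is orthogonal to $D_e$. Therefore
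\[
\E\langle u_i,\chi-\chi_{i+1}\rangle=\sum_e\E\langle v_e,D_e\rangle\le\tau .
\]
Since $\|u_i\|\le1$, it follows that
\[
\|u_i\|^2=\E\langle u_i,\chi-\chi_i\rangle\le\tau+\|\chi_{i+1}-\chi_i\| .
\]

The sequence $(\chi_i)$ is a martingale bounded by one. Hence $\|\chi_{i+1}-\chi_i\|\le\tau$ for some $i\le\tau^{-2}$. For this $i$ we have $\|u_i\|^2\le2\tau$. The set $J=J_i$ has the required properties with $b=k/(\tau^2\eta\gamma^{k+1})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}}

We may assume $\varepsilon\le1$. Put $\gamma=\varepsilon/(2k^2+8)$, $q=\lceil1/\gamma\rceil$ and $K=k^2\gamma^{-1}\log q$. Round each component to one of $q$ values, at a cost of at most $\gamma$ in $d$, and call the result $X$.

We first reduce the number of distinct scopes to $O(p)$. Each factor is either \emph{open} or \emph{closed}. An open factor has a nonempty \emph{core} $A_e\subsetneq\sigma_e$. Initially, factors with singleton scopes are closed, and all others are open with an arbitrary singleton core. We proceed in rounds. Suppose that, at the start of round $r$, the cores of open factors and the scopes of closed factors form at most $N_rp$ distinct sets. We can take $N_1=1$. Let $b$ be given by Lemma \ref{lem:split} for $\theta=\gamma/N_r$. The round has three steps.

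\emph{Step 1.} Mark all current cores as untreated. While some untreated core $A$ satisfies $I(\Xi_A;X)\le K$ in the current model, apply Lemma \ref{lem:split} to it and mark it as treated. Here $\cE$ consists of the factors that were open with core $A$ at the start of the round. When a factor is split, its copy with scope $A$ is closed. Its other copy is open, receives a singleton core, and is not split again in this round. Each unsplit $e\in\cE$ receives the core $A\cup\{j\}$ for some $j\in J\cap\sigma_e$. The total cost in $\omega$ is at most $N_rp\theta=\gamma p$.

\emph{Step 2.} All untreated cores now have information greater than $K$ in one and the same model. Take a maximal disjoint family of them. By Lemma \ref{lem:info} it has at most $kp\log q/K$ members, so its union has at most $\gamma p$ elements. Delete these components. By maximality, every untreated core loses an index.

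\emph{Step 3.} Give a singleton core to each remaining open factor whose scope lost an index in Step 2. Then close every factor whose core equals its scope.

The round costs at most $2\gamma p$ in $\omega$. Every new core or closed scope is a singleton, a set $A\cup\{j\}$ from Step 1, or an old set with the deleted indices removed. So we can take $N_{r+1}=(b+1)N_r+1$, which does not depend on $p$.

A factor that is open after the round has a smaller scope than its predecessor, or the same scope and a larger core. There are fewer than $k^2$ possible pairs of sizes, so all factors are closed after $k^2$ rounds. By (\ref{eq:omega}), the total cost in $w$ is at most $(2k^2+4)\gamma p$.

Merge factors with equal scopes. At most $N'p$ factors remain, where $N'=N_{k^2+1}$. Delete the components that lie in more than $kN'/\gamma$ scopes; there are at most $\gamma p$ of them. Sample the factors one after another, at a total cost of at most $N'pkq^{k/2}M^{-1/2}$. Finally, round the values to $\{1/M,\dots,1\}$. Choose $N\ge kN'/\gamma$ so large that, for $M\ge N$, each of the last two operations costs at most $\gamma$ in $d$. Since $d\le w/p$, the total error is at most $(2k^2+8)\gamma=\varepsilon$. \qed

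\subsection{Proof of Proposition \ref{prop:two}}

Let $\gamma$ be a small absolute multiple of $\varepsilon$, and round to $q=\lceil1/\gamma\rceil$ values. We may assume that there is one factor $\xi_{lj}=\xi_{jl}$ for each pair and one private factor for each component. In this proof $f_l$ denotes the probability vector of $X_l$ given $(\xi_{lj})_{j\ne l}$. Given the pair factors, the components are independent. By mixing $f_l$ with the uniform vector, at a cost of $\gamma p$ in $w$, we may assume that all its entries are at least $\gamma/q$.

Write $f_j=\sum_{T\subset[p]\setminus\{j\}}f_j^T$ for the Hoeffding decomposition. Define the noisy influences [see \cite{odonnell}]
\[
\iota_{jl}=\sum_{T\ni l}(1-\gamma)^{|T|-1}\|f_j^T\|^2 .
\]
Since $s(1-\gamma)^{s-1}\le1/\gamma$, we have $\sum_l\iota_{jl}\le1/\gamma$. Put $\delta=\gamma^3/q^2$ and $J_l=\{j:\iota_{jl}\ge\delta\}$. Thus $J_l$ is determined by the influence of $\xi_{lj}$ on the \emph{other} component $X_j$.

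\emph{Step 1: sparsification.} For $l=1,\dots,p$ in turn, replace $f_l$ by $\tilde f_l=\E[f_l\mid\xi_{lj},j\in J_l]$, keeping the sets $J_l$ fixed. Such a replacement preserves the lower bound $\gamma/q$ and increases no influence. We show that it costs at most $\gamma$ in $\omega$.

Put $g=f_l-\tilde f_l=\sum_{T\not\subset J_l}f_l^T$. Fix $S$, and let $\Theta$ collect the factors with both indices in $S\setminus\{l\}$. Given $\Theta$, the pairs $(\xi_{lj},X_j)$, $j\in S\setminus\{l\}$, are independent, and each $\xi_{lj}$ has its original law. Hence the vectors $\E[f_l^T\mid\Theta,X_{S\setminus\{l\}}]$ are orthogonal for distinct $T$, and they vanish unless $T\subset S$.

Let $T\subset S$ and $j\in T\setminus J_l$. Condition further on $(\xi_{li})_{i\ne j}$, which can only increase the second moment. Then $X_j$ is the only component in $S\setminus\{l\}$ that is informative about $\xi_{lj}$. Let $\E_j$ integrate over $\xi_{lj}$, and put $\pi_x=\Pr(X_j=x\mid\Theta,\xi_{lj})$. Bayes' formula and $\E_jf_l^T=0$ give
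\[
\|\E[f_l^T\mid\Theta,X_{S\setminus\{l\}}]\|^2
\le\E\sum_x\frac{|\E_j(f_l^T\pi_x)|^2}{\E_j\pi_x}
\le\frac q\gamma\,\E\Big[\E_j|f_l^T|^2\sum_x\E_j(\pi_x-\E_j\pi_x)^2\Big].
\]
The two terms in the last product depend on $(\xi_{li})_{i\ne j}$ and on $\Theta$, respectively, so they are independent. The mean of the second is the sum of $\|f_j^{T'}\|^2$ over $l\in T'\subset S\cup\{l\}$. Its average over $S$ is at most $\iota_{jl}<\delta$. Summing over $T$ gives
\[
\|\E[g\mid S,X_{S\setminus\{l\}}]\|^2\le q\delta/\gamma=\gamma^2/q,
\]
and (\ref{eq:local}) proves the claim.

At most $\sum_l|J_l|\le pq^2\gamma^{-4}$ pair factors remain in use. Delete the at most $\gamma p$ components that lie in more than $\Delta=2q^2\gamma^{-5}$ of these pairs. Sample each remaining pair factor on $r=\lceil4q^6\gamma^{-10}\rceil$ points, at a total cost of at most $\gamma p$. We obtain a graph of degree at most $\Delta$ whose edges carry uniform variables on $[r]$. There are at most $(p+1)^{\Delta p}$ such graphs.

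\emph{Step 2: counting.} Fix the graph and put $L=\lceil\gamma^{-1}\log(q/\gamma^2)\rceil$. The part $\sum_{|T|\le L}f_l^T$ lies in the unit ball of a space of dimension at most $D=q(1+\Delta r)^L$. Partition this ball into at most $(C\sqrt q/\gamma)^D$ cells of diameter at most $\gamma/\sqrt q$.

Suppose that two models $(f_l)$ and $(f_l')$ have the same cells, and pass from one to the other one component at a time. The vector $X_{S\setminus\{l\}}$ does not depend on $\xi_{lj}$ for $j\notin S$. Thus $g=f_l-f_l'$ satisfies
\[
\|\E[g\mid S,X_{S\setminus\{l\}}]\|^2\le\sum_T(1-\gamma)^{|T|}\|g^T\|^2\le\frac{\gamma^2}q+2(1-\gamma)^L\le\frac{3\gamma^2}q .
\]
By (\ref{eq:local}) and (\ref{eq:omega}), the two laws are within $6\gamma$ in $d$. Choose one model for each graph and each realizable list of cells. These laws approximate every member of $\cC_2$ within $C\gamma\le\varepsilon$. The bound on their number follows from $\Delta\le C\varepsilon^{-7}$ and $\log D\le C\varepsilon^{-1}\log^2(1/\varepsilon)$. \qed

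\section{Proofs for Sections \ref{sec:test}--\ref{sec:joint}}

\subsection{Proofs of Propositions \ref{prop:null} and \ref{prop:alt} and Theorem \ref{thm:power}}

Given $U_i^{(l)}=u$, the variable $n\hat U_i^{(l)}-1$ is binomial with parameters $n-1$ and $u$. Hence, under any copula,
\[
R_n=\frac1{np}\sum_{i=1}^n|\hat U_i-U_i|_1
\]
satisfies $\E R_n\le2n^{-1/2}$. So $R_n\le2n^{-1/4}$ except with probability $n^{-1/4}$. Replacing $\hat U_i$ by $U_i$ changes the sample mean of any Lipschitz function by at most $R_n$.

Under $H_0$, $n^{-1}\sum_i\varphi_Q(U_i)$ is a centred function of $np$ independent variables, each of which can change it by at most $1/(np)$. The bounded differences inequality and a union bound show that its maximum over $\cQ$ exceeds $s_n$ with probability at most
\[
|\cQ|\exp(-2nps_n^2)\le e^{-2\sqrt n}\le n^{-1/4}.
\]
Thus $\Pr(T_n>3s_n)\le2n^{-1/4}\le\alpha$, which proves Proposition \ref{prop:null}.

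Under $P$, let $Q$ be a nearest member of $\cQ$. Then $P\varphi_Q\ge\cD(P)-2d(P,\cQ)$. The range of $\varphi_Q$ has length at most one. Hoeffding's inequality therefore gives $T_n\ge P\varphi_Q-3n^{-1/4}$ with probability at least $1-2n^{-1/4}$. This proves Proposition \ref{prop:alt}.

If $n\ge C\log p$ with $C$ large, then $M_n$ and $n$ are as large as we wish, uniformly in $p$. Moreover, $s_n\le M_n^{-1}+n^{-1/4}$ and $d(P,\cQ_{M_n})\le\delta_k(M_n)$ for $P\in\cC_k$. Theorem \ref{thm:power} follows. \qed

\subsection{Proof of Theorem \ref{thm:log}}

Put $m=\lfloor p/3\rfloor$, $\theta^2=\min(1/6,a/2)$ and $s(u)=\operatorname{sign}(u-1/2)$. Split $3m$ coordinates into vectors $x,y,z$ of length $m$. For permutations $\pi,\rho$ of $[m]$, consider the copula density
\[
L_{\pi,\rho}=\prod_{i=1}^m\{1+\theta s(x_i)s(y_{\pi(i)})s(z_{\rho(i)})\}.
\]
In each triple, take the first two variables as factors and generate the third from them and private noise. This shows that the latent order is two. The Lipschitz function
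\[
\frac4p\sum_i(x_i-\tfrac12)(y_{\pi(i)}-\tfrac12)(z_{\rho(i)}-\tfrac12)
\]
gives $\cD\ge m\theta/(16p)\ge\theta/80$.

Let $\pi,\rho$ be independent and uniform. Expanding the products gives
\[
\Pi(L_{\pi,\rho}L_{\pi',\rho'})=\prod_O(1+\theta^{2|O|}),
\]
where $O$ runs over the orbits of the group generated by $\pi^{-1}\pi'$ and $\rho^{-1}\rho'$. So the null second moment of the mixture likelihood ratio for $n$ observations is $\E\prod_O(1+w_{|O|})$, where
\[
w_j=(1+\theta^{2j})^n-1\le n\theta^{2j}e^{n\theta^2}.
\]

The number of ordered lists of disjoint sets of sizes $j_1,\dots,j_t$, with total size $j$, is $B=m!/\{j_1!\cdots j_t!(m-j)!\}$. The sets in a given list are all invariant under both permutations with probability $B^{-2}$. Since $m!/(m-j)!\ge(m/e)^j$,
\[
B^{-1}\le\prod_ij_i!\,(e/m)^{j_i}\le\prod_i\frac{e^{j_i}}m .
\]
Expand the product over orbits and use $e\theta^2\le1/2$. The second moment is at most
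\[
\exp\Big(\frac1m\sum_{j\ge1}w_je^j\Big)\le\exp\Big(\frac{ne^{n\theta^2}}m\Big)\le\exp\Big(\frac{\sqrt p\,\log p}{am}\Big)\to1 .
\]
The mixture therefore approaches $\Pi^n$ in total variation, and the average power of any level $\alpha$ test is at most $\alpha+o(1)$. The last assertion follows from Theorem \ref{thm:power} and by passing to a subsequence when $\log p\ne o(n)$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

(a) Use Proposition \ref{prop:two} with $\varepsilon=C_1(\log\log n)^2/\log n$. For a large absolute $C_1$ and large $n$, its exponential term is at most $\sqrt n$. Hence $s_n=O\{n^{-1/4}(\log n)^{7/2}\}=o(\varepsilon)$. Proposition \ref{prop:alt} then applies whenever $\cD(P)\ge3\varepsilon$.

(b) Let $\kappa=\int_0^1\!\int_0^1e^{-(u-v)^2}du\,dv<1$, and let $m$ be the least integer with $\kappa^m\le(np)^{-4}$. Then $m\asymp\log n$. Form $B=\lfloor p/(m+2)\rfloor\to\infty$ independent blocks, and make any remaining components independent and uniform.

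For each block, independently draw a continuous centred Gaussian field $G$ on $\mathbb R^m$ with covariance $\exp(-|x-x'|^2/2)$. Given $G$, the block is $(x,y,z)$. Here $(x,y)$ is uniform on $[0,1]^m\times[0,1]$, and $z$ is uniform on the half of $[0,1]$ determined by
\begin{equation}\label{eq:star}
s(y)s(z)=\operatorname{sign}G(x).
\end{equation}
With $x_1,\dots,x_m,y$ and a private variable as factors, this defines a random copula $P\in\cC_2$.

\emph{The mixture is close to the null.} Given the $n$ observed values of $x$ in a block, the values of $G$ there have law $N(0,\Sigma)$. If $\Sigma$ were the identity, the data in that block would have their null law. When $\|\Sigma-I\|_F\le1/2$, the Kullback--Leibler divergence of $N(0,\Sigma)$ from $N(0,I)$ is at most $\|\Sigma-I\|_F^2/2$. By Pinsker's inequality, the total variation distance is therefore at most $2\|\Sigma-I\|_F$ in all cases. Since $\E\|\Sigma-I\|_F^2\le n^2\kappa^m$, the mixture is within $2pn\kappa^{m/2}\to0$ of $\Pi^n$.

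\emph{The alternatives are separated.} Put $\varrho=1/\{16\sqrt{2\log(2m)}\}$. We have $\E\{G(x)-G(x')\}^2\le|x-x'|^2$. The Sudakov--Fernique comparison with a linear Gaussian field, and symmetry, give
\[
\E\sup_{|x'-x|_1\le\varrho}|G(x')-G(x)|\le2\varrho\sqrt{2\log(2m)}=1/8 .
\]
Also $\Pr\{|G(x)|\ge1/2\}>1/2$. So $G$ has constant sign on this ball with probability at least $1/4$.

Now draw $(x,y,z)$ uniformly. Given $G$ and $x$, with probability $1/8$ the relation (\ref{eq:star}) fails and both $y$ and $z$ are at least $1/4$ away from $1/2$. If $G$ also has constant sign on the ball, the point is at $\ell_1$ distance at least $\varrho$ from the set (\ref{eq:star}). Let $\lambda_b$ be the volume of the points in block $b$ at distance at least $\varrho$ from that set. The $\lambda_b$ are independent, lie in $[0,1]$, and have mean at least $1/32$. With probability tending to one,
\[
\cD(P)\ge\frac\varrho p\sum_{b=1}^B\lambda_b\ge\frac{\varrho B}{64p}\ge\frac c{\log n\,\sqrt{\log\log n}} .
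\]
The average power of any level $\alpha$ test over these alternatives is at most $\alpha+o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:band}}

The bound is trivial if $M=1$, so assume $M^2H_M\le n$. Take $Q\in\cQ_M$ within $\delta_k(M)$ of $P$, with each $\zeta_e$ affecting at most $k$ components. Couple each $U_i$ optimally with $V_i\sim Q$, independently over $i$.

The sample mean of $\varphi(V_i)$ is a function of $nMp$ independent variables, each of which can change it by at most $k/(np)$. It is therefore sub-Gaussian with variance proxy $Mk^2/(4np)$. Since $\log(2|\Phi|)\le3pH_M$,
\[
\E\Gamma(Q)\le\E R_n+\delta_k(M)+k\Big(\frac{3MH_M}{2n}\Big)^{1/2}\le\frac2{\sqrt n}+\delta_k(M)+\frac{2k}{\sqrt M}.
\]
Also $d(\hat P,Q)\le\Gamma(\hat P)+\Gamma(Q)\le2\Gamma(Q)$. This proves the risk bound. By Markov's inequality, $d(\hat P,P)\le\sqrt{r_n}$ with probability at least $1-\sqrt{r_n}$. On this event, both testing assertions follow from the triangle inequality. Finally, $M_n\to\infty$ when $\log p=o(n)$. \qed

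\subsection{Proof of Theorem \ref{thm:joint}}

For an absolute constant $D$ and all large $p$, there is a graph $H$ on $[p]$ of degree at most $D$ whose closed neighbourhoods satisfy $|N[A]|\ge3|A|/2$ whenever $|A|\le p/2$ [see \cite{hlw}]. Let $H^2$ join the vertices at distance at most two, and put $k_0=D^2+1$.

\emph{A sparse code.} Consider words $u\in(\mathbb F_2^{128})^p$, with support $\{l:u_l\ne0\}$. For each vertex $v$, impose $96$ independent uniformly random homogeneous linear equations on the bits in $N[v]$. A word with support $A$ satisfies all of them with probability $2^{-96|N[A]|}$. The expected number of solutions with support size in $[p/8,p/2]$ is thus at most $2^p2^{(128-144)p/8}<1$. Fix equations with no such solution.

Take a maximal family of nonzero solutions with disjoint supports, each of size less than $p/8$. The union $T$ of the supports has size less than $p/8$, since otherwise a partial sum would have support size in $[p/8,p/4]$. Add the equations $u_l=0$ for $l\in T$, and let $\cU$ be the solution space. Then $\dim\cU\ge32p-16p=16p$. By maximality, every nonzero word in $\cU$ has support larger than $p/2$.

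\emph{Invariant laws.} Let the law of $X\in(\mathbb F_2^{128})^p$ be invariant under translation by $\cU^\perp$. Then $\hat\mu(u)=\E(-1)^{u\cdot X}$ vanishes outside $\cU$. In particular, any $\lfloor p/2\rfloor$ components are independent and uniform.

Let $A,B$ be disjoint and not joined in $H^2$. Let $u,v$ be nonzero words supported in $A,B$, respectively. They cannot both lie in $\cU$. No equation involves both $A$ and $B$, so $u+v\notin\cU$ as well. Hence $\hat\mu(u+v)=0=\hat\mu(u)\hat\mu(v)$. The factorization is trivial if $u$ or $v$ is zero. Thus $X_A$ and $X_B$ are independent, and $H^2$ is a dependency graph.

Identify $\mathbb F_2^{128}$ with $2^{128}$ equal cells of $[0,1]$, and independently draw each component uniformly within its cell. This gives a copula $P$ with the same independence properties.

Suppose that $X$ has entropy at most $120p$ bits and that $\cD(P)\le\varepsilon$. Under an optimal coupling with $\Pi$, two corresponding coordinates can lie in different cells only if they differ by more than $\sqrt\varepsilon$, or one is within $\sqrt\varepsilon$ of a cell boundary. The average probability of different cells is thus at most $\delta=(1+2^{130})\sqrt\varepsilon$. Fano's inequality, applied to each coordinate, gives $128p\le120p+p(1+128\delta)$. This fails for small $\varepsilon$. Hence $\cD(P)\ge\varepsilon_0$ for an absolute $\varepsilon_0>0$.

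\emph{Part (a).} Let $X$ be uniform on $\cU^\perp$. Its entropy is at most $112p$ bits. It is the sum of the coefficient vectors of the equations, multiplied by independent uniform bits. Each bit affects at most $D+1$ components, so $P\in\cC_{k_0}$.

\emph{Part (b).} Pair $X$ with $16p$ linearly independent words of $\cU$, and write the result as $(s_1(X),s_2(X))\in\mathbb F_2^{8p}\times\mathbb F_2^{8p}$. For a map $g:\mathbb F_2^{8p}\to\mathbb F_2^{8p}$, let $X$ be uniform on $\{s_2=g(s_1)\}$. This law is invariant under $\cU^\perp$ and has entropy $120p$ bits.

Choose $g$ uniformly at random. The $n$ observed values of $s_1$ have their null law. Whenever they are distinct, the conditional law of the sample is also the same as under $H_0$. The mixture is therefore within $n^22^{-8p}$ of $\Pi^n$ in total variation. So any level $\alpha$ test has power at most $\alpha+n^22^{-8p}$ for some $g$. \qed

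\end{document}
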